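\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\expect}{\mathbb{E}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\poly}{\operatorname{poly}(n)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Samples Does an Identifiable\\ Linear Structural Equation Model Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear structural equation models are a standard tool for estimating causal effects in the presence of hidden confounders. For large classes of graphs, the covariance matrix determines the coefficients for almost every choice of parameters. Sankararaman, Louis and Goyal (2019) asked whether recovery is also \emph{stable} for most choices. The answers obtained so far are positive, and concern restricted graphs or very small parameters.

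We show that the general answer is negative, and we determine how bad it can be. Draw the edge parameters independently and uniformly from a fixed interval $(-h,h)$, however small. There are bow-free graphs on $n$ variables for which the model is identifiable almost surely and the covariance matrix is always polynomially well conditioned, yet every estimator needs $2^{\Omega(n^2)}$ samples to learn a single coefficient to constant accuracy. This bound is for the average over the parameters, and it is tight: on every bow-free graph, $2^{O(n^2)}$ samples suffice for all but an exponentially small fraction of the parameters. For graphs of depth $H$ the answer is $2^{\Theta(nH)}$. An exponential lower bound persists for graphs that are identifiable at every parameter value.
\end{abstract}

\section{Introduction}

A linear structural equation model (SEM) writes each observed variable as a linear combination of its direct causes plus noise. Hidden confounders appear as correlations between noise terms~\citep{bollen}. Much of the theory concerns identifiability, that is, whether the covariance matrix of the observations determines the causal coefficients. A basic result of Brito and Pearl~\citep{brito} covers \emph{bow-free} graphs, in which no direct effect is also directly confounded. On such a graph the coefficients are determined for all parameters outside a set of measure zero.

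An analyst, however, has only an estimate of the covariance matrix. Without confounders this causes little trouble. Each equation is a regression, and polynomially many samples suffice when the covariance matrix is well conditioned. With confounders, estimation is hard close to the exceptional set where identifiability fails. One might expect such parameters to be rare, just as badly conditioned matrices are rare among Gaussian matrices. Sankararaman, Louis and Goyal~\citep{slg19} called this property \emph{generic robust identifiability} and raised the following question:
\begin{center}
\textbf{Is an identifiable linear SEM robustly identifiable for most of its parameters?}
\end{center}
They proved that it is for a random model on bow-free paths. They later treated other bow-free graphs when the coefficients are small relative to the degree~\citep{slg22}. The ill-conditioned bow-free examples known to us rely on specially chosen parameters, so they leave the question open.

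\paragraph{Our Contributions.}
The question does not fix a distribution on the parameters. We answer it for independent uniform edge parameters of any fixed magnitude $h<1$, with a diagonally dominant noise covariance. The following statement summarizes Sections~\ref{sec:lower} and~\ref{sec:upper}.

\begin{theorem}[Informal]
There are bow-free graphs with $n$ vertices and depth at most $H$ on which, for random parameters, every estimator needs $2^{\Omega(nH)}$ samples to estimate one given coefficient to constant accuracy. The covariance matrices of these models have polynomially bounded condition number. Conversely, $2^{O(nH)}$ samples suffice for random parameters on every bow-free graph of depth $H$.
\end{theorem}

The lower bound adapts the geometric error amplification that Wang, Foster and Kakade~\citep{wfk} exhibited in offline reinforcement learning. In their instance, linearity forces an unobserved quantity to be a multiple of the quantity at the neighboring level. Two models can therefore differ by a constant at one end of a chain, while the only observable difference is exponentially small and lies at the other end. In our setting the unobserved quantities are noise terms. The noise of one equation is the instrument for the next, and the absence of confounding between them forces an error to be passed on.

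We note several features of the result.
\begin{itemize}
\item The bound is an average-case one. The estimator may know both the graph and the distribution of the parameters, and it still fails with probability close to one.
\item The exponent can be quadratic in the number of variables. A subgraph of linear size multiplies errors by $2^{\Omega(n)}$, and we route the error through the same few subgraphs $\Omega(n)$ times.
\item The parameters may be as small as any fixed constant. The gain comes from adding many weak paths.
\item The difficulty does not require an exceptional set. Appendix~\ref{sec:global} gives graphs that are identifiable at every parameter value and still need $2^{\Omega(n)}$ samples for random parameters.
\end{itemize}

\section{Related Work}

\paragraph{Identification and Existing Guarantees.}
The result of~\citep{brito} was extended by the half-trek criterion~\citep{fdd}. The graphs that are identifiable at every parameter value were characterized in~\citep{dfs}, and~\citep{hms} is a recent symbolic approach. These works take the covariance matrix as exact. For independent noise terms, polynomial sample bounds appear in~\citep{ghoshal}. The closest works to ours are~\citep{slg19,slg22}. The first bounds the condition number by $O(n^2)$ on bow-free paths under a local dominance condition, and verifies that condition in a random model. Its random noise covariance differs from ours, and our hard instances fall outside the hypotheses of both papers.

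\paragraph{Hardness Results.}
Schulman and Srivastava~\citep{ss} introduced condition numbers to causal identification. They constructed discrete models with condition number $\exp(\Omega(n^{0.49}))$ and raised the question for linear models; see also~\citep{gkss}. For linear models,~\citep{slg19} gives a bow-free path on four vertices whose condition number is arbitrarily large at suitably chosen parameters. Cornia and Mooij~\citep{cornia} show that a missed weak dependence can cause an unbounded error. A gap between ``almost every'' and ``most'' parameters is also known for the faithfulness assumption in structure learning~\citep{uhler}. We know of no earlier superpolynomial lower bound for estimating the coefficients of a well-conditioned bow-free model with a known graph and random parameters.

\paragraph{Error Amplification.}
We take two ideas from~\citep{wfk}. One is a chain of levels in which the discrepancy between two models is visible only at one end. The other is to obtain a gain of order $\sqrt{k}$ by summing $k$ terms. The behavior of a single one of our blocks is a bidiagonal instance of the exponential ill-conditioning of random triangular matrices~\citep{vt}. What we add is the reuse of blocks across levels, and an exact family of alternatives that permits averaging over the parameters. Our upper bound uses Barvinok's method~\citep{barvinok} of comparing a squared random determinant with a permanent.

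\section{The Parameter Estimation Problem}

We write $[m]=\{1,\dots,m\}$.

\paragraph{Mixed Graphs.}
A mixed graph $G$ has $n$ vertices, directed edges $u\to v$ that form no directed cycle, and bidirected edges $u\leftrightarrow v$. The set of parents of $v$ is $\pa(v)$. The endpoints of a bidirected edge are \emph{siblings}, and $\deg(v)$ is the number of siblings of $v$. The graph is \emph{bow-free} if each pair of vertices is joined by at most one edge. Its \emph{depth} is the largest number of vertices on a directed path.

\paragraph{Linear Structural Equation Models.}
A parameter is a pair $\theta=(\Lambda,\Omega)$ of $n\times n$ matrices. We require that $\Lambda_{vu}=0$ unless $u\to v$, that $\Omega$ is positive definite, and that $\Omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. The observed vector satisfies
\[
X=\Lambda X+\xi,\qquad \xi\sim\mathcal N(0,\Omega).
\]
We put
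\[
T=(I-\Lambda)^{-1},\qquad \Sigma=T\Omega T^\top,\qquad C=T\Omega=\Sigma(I-\Lambda)^\top .
\]
Thus $T_{vu}$ is the total weight of the directed paths from $u$ to $v$, the covariance matrix of $X$ is $\Sigma$, and $C_{uv}=\operatorname{Cov}(X_u,\xi_v)$.

\begin{assumption}[Random Parameters]\label{assmp:random}
For a fixed $h\in(0,1)$, the parameter $\theta$ is uniform on the following open box $\Theta_h$. The parameter of each directed or bidirected edge lies in $(-h,h)$, and $\Omega_{vv}-h\deg(v)\in(1,2)$ for each vertex $v$.
\end{assumption}

On this box, diagonal dominance gives $I\preceq\Omega\preceq 2nI$. Since $\|I-\Lambda\|_2\le n$, we also have $\Sigma\succeq n^{-2}I$.

\paragraph{Estimation and Conditioning.}
An estimator knows $G$ and $h$, receives $N$ independent samples from $\mathcal N(0,\Sigma)$, and may be randomized. Its task is to estimate the coefficient $\Lambda_e$ of a given directed edge $e$. The condition number $\kappa(\theta)$ of~\citep{slg19} is the worst-case ratio, for infinitesimal perturbations, of the largest relative change in an entry of $\Lambda$ to the largest relative change in an entry of $\Sigma$.

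\paragraph{Notation.}
A vertex $v$ also denotes its variable $X_v$. For linear forms $a,b$ in $X$, we write $\ip ab=\operatorname{Cov}(a,b)$ and $\|a\|=\ip aa^{1/2}$. In particular $\xi_v=X_v-\sum_u\Lambda_{vu}X_u$ is such a form. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $A[P,Q]$ is the submatrix with rows $P$ and columns $Q$.

\section{The Lower Bound:\\ Identifiability and Good Conditioning are Insufficient}\label{sec:lower}

A nearly singular covariance matrix makes even regression hard. Our main theorem therefore includes a spectral guarantee.

\begin{theorem}\label{thm:lower}
Fix $h,\delta\in(0,1)$. There are constants $c=c(h)>0$ and $\varepsilon=\varepsilon(h,\delta)>0$ such that the following holds for all sufficiently large $n$ and all $6\le H\le n$. There is a bow-free graph with $n$ vertices and depth at most $H$, and a directed edge $e$, such that under Assumption~\ref{assmp:random}:
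\begin{enumerate}[label=(\alph*)]
\item every $\theta\in\Theta_h$ satisfies $n^{-2}I\preceq\Sigma\preceq O(n^3)I$;
\item every estimator $\widehat\Lambda_e$ that uses at most $2^{cnH}$ samples satisfies
\[
\Pr\big[|\widehat\Lambda_e-\Lambda_e|\le\varepsilon\big]\le\delta,
\]
where the probability is over $\theta$, the samples and the estimator;
\item with probability at least $1-\delta$ we have $\kappa(\theta)\ge 2^{cnH}$.
\end{enumerate}
\end{theorem}

\begin{remark}[One entry suffices]
The perturbation behind (b) and (c) changes the variance of one variable and no other entry of $\Sigma$. The perturbed matrix is exactly the covariance matrix of another parameter in $\Theta_h$. Hence the instability is not due to a particular identification formula or to misspecification.
\end{remark}

\begin{remark}[Separation from regression]
By (a), all regression coefficients among the observed variables can be estimated from polynomially many samples. The cost in (b) arises in passing from these to the causal coefficients.
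\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k=k(h)$ be the constant from Lemma~\ref{lem:gain} below. Let $m$ be the largest integer with $4(m(k+2)+1)+m+1\le n$, and put $L=\min\{H-3,m\}\ge3$. Then $m=\Theta(n)$ and $m(L-1)=\Omega(nH)$. Constants in asymptotic notation depend only on $h$. We pad the graph to $n$ vertices with isolated vertices, which play no role.

\paragraph{The Graph.}
A \emph{block} contains a vertex $z_0$ and, for each $q\in[m]$, a vertex $z_q$, mediators $v_{q,1},\dots,v_{q,k}$, and a vertex $x_q$. We call $q$ the \emph{stage} of these vertices, and $z_0$ has stage $0$. The edges of a block are
\[
z_q\to v_{q,l}\to x_q\quad(l\in[k]),\qquad z_{q-1}\leftrightarrow x_q\qquad(q\in[m]).
\]
Take four disjoint blocks $B_0,\dots,B_3$, and call their union $W$. Add a path $y_0\to y_1\to\dots\to y_L$, and put $y_i\leftrightarrow y_j$ whenever $|i-j|\ge2$.

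Let $a(i)=i\bmod 3$ for $0\le i<L$, and let $a(L)=3$. For $i\in[L]$, the siblings of $y_i$ in $W$ are
\begin{itemize}
\item all the vertices $z_q$ and all the mediators of $B_{a(i)}$, and
\item the vertex $x_m$ of $B_{a(i-1)}$.
\end{itemize}
All other vertices of $W$ are parents of $y_i$, and we call this set $P_i$. There are no edges between $y_0$ and $W$. The target edge $e$ goes from the vertex $x_m$ of $B_3$ to $y_L$.

The graph is bow-free and has depth $L+3$. Any three consecutive values of $a$ are distinct, so
\begin{equation}\label{eq:star}
B_{a(i)}\subseteq P_{i-1}\qquad(2\le i\le L).
\end{equation}

\paragraph{Verifying the Spectral Condition.}
From any vertex of a block, at most $2k+1$ directed paths stay within that block. A path that leaves the block continues along the $y_i$, and each of its edges contributes a factor at most $h$ in absolute value. So every entry of $T$ is at most $(2k+1)/(1-h)=O(1)$ in absolute value. Together with $\Omega\preceq2nI$, this proves (a).

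\paragraph{Amplification Within a Block.}
Fix a block and write $o_q=\Omega_{x_qx_q}$, $\omega_q=\Omega_{z_{q-1}x_q}$ and $\tau_q=T_{x_qz_q}$. We have $1\le o_q\le3$, except that $o_m$ may be as large as $2n$ in $B_0,B_1,B_2$. The covariance $\ip{x_p}{\xi_{x_q}}$ equals $o_q$ if $p=q$, equals $\tau_{q-1}\omega_q$ if $p=q-1$, and is zero otherwise. Define
\[
g_q=-\frac{\tau_{q-1}\omega_q}{o_{q-1}}\quad(2\le q\le m),\qquad \Gamma_q=\prod_{r=2}^q g_r,\qquad\Gamma_1=1 .
\]
Given numbers $f_1,\dots,f_m$, there is then a unique form $w=\sum_qw_qx_q$ with $\ip{w}{\xi_{x_q}}=f_q$ for all $q$. It is given by
\begin{equation}\label{eq:solve}
w_q=\frac{\Gamma_qS_q}{o_q},\qquad S_q=\sum_{r\le q}\frac{f_r}{\Gamma_r}.
\end{equation}
Here we ignore the null event that some $g_q$ is zero.

\begin{lemma}\label{lem:gain}
There is $k=k(h)$ such that, for every $\gamma\in(0,1)$, with probability at least $1-2\sqrt\gamma$,
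\[
|\Gamma_q|\ge\gamma4^{q-1}\quad\text{and}\quad|\Gamma_m/\Gamma_q|\ge\gamma4^{m-q}\qquad\text{for all }q\in[m].
\]
\end{lemma}
\begin{proof}
We can write $\tau_q=\sum_{l\le k}\alpha_l\alpha'_l$, where all factors are independent and uniform on $(-h,h)$. Given $\alpha'$, this sum is log-concave with standard deviation $\sigma=h\|\alpha'\|_2/\sqrt3$. A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$~\citep[Lemma 5.5]{lv}. Integrating the tail gives $\expect[|\tau_q|^{-1/2}\mid\alpha']\le3\sigma^{-1/2}$.

As $k\to\infty$, the quantity $\|\alpha'\|_2^{-1/2}$ tends to zero almost surely and is dominated by the integrable variable $|\alpha_1'|^{-1/2}$. Also $\expect|\omega_q|^{-1/2}=2/\sqrt h$ and $o_{q-1}\le 3$. We can therefore fix $k$ so that $\expect|g_q|^{-1/2}\le1/4$.

The $g_q$ are independent. By Markov's inequality, a product of $j\ge1$ of them has absolute value less than $\gamma4^j$ with probability at most $\sqrt\gamma\,2^{-j}$. Sum this over all prefixes and all suffixes.
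\end{proof}

\paragraph{The Alternative Models.}
Write $\xi_i$ for $\xi_{y_i}$. For $i\in[L]$ we define three linear forms.
\begin{itemize}
\item The form $c_i$ is $y_{i-1}$ minus its orthogonal projection onto the span of $P_i\setminus B_{a(i)}$.
\item The form $w_i=\sum_qw_{i,q}x_q$ is given by~\eqref{eq:solve} in $B_{a(i)}$, with $f_q=\ip{y_{i-1}}{\xi_{x_q}}$.
\item Finally, $b_i=c_i-w_i$. In particular $b_1=y_0$.
\end{itemize}
The set $P_i\setminus B_{a(i)}$ is closed under taking parents, so its variables and its noise terms have the same span. Different blocks are orthogonal. Hence $b_i$ is a combination of the parents of $y_i$, has coefficient $1$ on $y_{i-1}$, and satisfies
\begin{equation}\label{eq:orth}
\ip{b_i}{\xi_v}=0\qquad(v\in P_i).
\end{equation}
Adding a multiple of $b_i$ to $\xi_i$ thus preserves every constraint between $y_i$ and $W$.

Put $D_1=\Omega_{y_0y_0}$, $F_1=1$ and $R_1=-\Lambda_{y_1y_0}$. For $i\ge2$ put
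\begin{equation}\label{eq:DFR}
D_i=\ip{b_i}{\xi_{i-1}}=\ip{c_i}{\xi_{i-1}},\qquad
F_i=\ip{b_i}{b_{i-1}}=\ip{c_i}{b_{i-1}},\qquad
R_i=\ip{\xi_i}{b_{i-1}}.
\end{equation}
The second expressions for $D_i$ and $F_i$ hold because, by~\eqref{eq:star} and~\eqref{eq:orth}, both $\xi_{i-1}$ and $b_{i-1}$ are orthogonal to $B_{a(i)}$. For real $t$ define
\begin{equation}\label{eq:mobius}
d_0=t,\qquad D_i(t)=D_i+F_id_{i-1},\qquad d_i=-\frac{R_id_{i-1}}{D_i(t)}\qquad(i\in[L]).
\end{equation}
Let $\Sigma(t)$ be $\Sigma$ with $t$ added to the entry $(y_0,y_0)$, and let $\ip\cdot\cdot_t$ be its bilinear form. Let $\Lambda(t)$ be the coefficient matrix whose residual at $y_i$ is
\[
\xi_i(t)=\xi_i+d_ib_i\qquad(i\in[L]),
\]
with all other rows unchanged. Put $\Omega(t)=(I-\Lambda(t))\Sigma(t)(I-\Lambda(t))^\top$ and $\theta(t)=(\Lambda(t),\Omega(t))$.

\begin{lemma}\label{lem:curve}
Suppose that $\Sigma(t)\succ0$ and that no $D_i(t)$ is zero. Then $\theta(t)$ is a parameter on $G$ with covariance matrix $\Sigma(t)$, and it agrees with $\theta$ inside $W$. The value of $D_i$ at the parameter $\theta(t)$ is $D_i(t)$.
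\end{lemma}
\begin{proof}
We must check the zeros of $\Omega(t)$. The forms $\ip\cdot\cdot_t$ and $\ip\cdot\cdot$ agree unless both arguments involve $X_{y_0}$. So the entries inside $W$, and those between $y_0$ and $W$, are unchanged. The entries between $y_i$ and $P_i$ vanish by~\eqref{eq:orth}. The only other pairs that are not siblings are $\{y_{i-1},y_i\}$. For these, including $i=1$ with $\xi_0(t)=y_0$,
\[
\ip{\xi_i(t)}{\xi_{i-1}(t)}_t=d_iD_i+d_{i-1}R_i+d_id_{i-1}F_i=0 .
\]
Finally, the forms $b_i$ are determined by the parameters inside $W$ and by the covariances between the $y_j$ and $W$. They are therefore the same at $\theta(t)$ as at $\theta$, and $\ip{b_i}{\xi_{i-1}(t)}_t=D_i(t)$.
\end{proof}

\paragraph{Typical Parameters.}
Let $\beta_0=1$ and $\beta_i=\|b_i\|$, and let $\Gamma$ be the value of $|\Gamma_m|$ in $B_3$. From now on $\gamma\in(0,1)$ is a small constant. The letter $K$ denotes constants and $\poly$ denotes polynomials; both may depend on $h$ and $\gamma$, and may change from one occurrence to the next.

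\begin{lemma}\label{lem:typical}
With probability at least $1-O(\sqrt\gamma)-o(1)$, all of the following hold.
\begin{enumerate}[label=(\roman*)]
\item We have $\beta_1\ge1$, and $\beta_i\ge3^m$ for $2\le i\le L$.
\item For $i\in[L]$, we have $n^{-2}\le|D_i|\le\poly$, $\;|F_i|\le\poly\beta_{i-1}$ and $|R_i|\ge\beta_{i-1}/\poly$.
\item We have $\Gamma\ge\gamma4^{m-1}$, $\;\beta_L\le K\Gamma$, $\;|w_{L,m}|\ge\gamma^2\Gamma/3$, and $|w_{L,q}|\le K4^{q-m}\Gamma$ for all $q$.
\item Every coordinate of $\theta$ is at distance at least $n^{-3}$ from the ends of its interval. This distance is at least $\gamma$ for $\Omega_{y_Ly_L}$, and at least $\gamma4^{q-m}$ for each edge between $y_L$ and stage $q$ of $B_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use one fact repeatedly. If $U$ is uniform on $(-h,h)$ and independent of $(A,A')$, then $\Pr[|AU+A'|<s|A|]\le s/h$.

With probability $1-O(\sqrt\gamma)$, the conclusion of Lemma~\ref{lem:gain} and the bound $|\omega_1|\ge\gamma$ hold in all four blocks. Fix $i\ge2$ and consider the sums $S_q$ that define $w_i$. Since the entries of $T$ are $O(1)$, we have $f_q=O(1)$ for $q<m$ and $f_m=O(n)$. Hence $|S_q|\le K$ for all $q$, and so $|w_{i,q}|\le K4^{q-m}|\Gamma_m|$.

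By~\eqref{eq:star}, the vertex $z_0$ of $B_{a(i)}$ is a parent of $y_{i-1}$. The covariance $\ip{z_0}{\xi_{x_q}}$ is $\omega_1$ for $q=1$ and zero otherwise. So $S_m$ is an affine function of $\Lambda_{y_{i-1}z_0}$ with slope $\omega_1$. Outside an event of probability $O(\gamma+1/n)$, we get $|S_m|\ge\gamma n^{-2}$ for every $i\ge2$, and $|S_m|\ge\gamma^2$ for $i=L$. We also have $\|c_i\|\le\|y_{i-1}\|\le\poly$, and $\|x_q\|=O(1)$ in $B_3$. This proves (iii). It also shows that, for $i\ge2$,
\[
|w_{i,m}|\ge|\Gamma_m|/\poly,\qquad\beta_i\le\poly|\Gamma_m| .
\]

Expand $b_i$ in the noise terms, and let $\nu_i$ be the coefficient of the noise of the vertex $x_m$ of $B_{a(i)}$. Then $\nu_i=-w_{i,m}+O(1)$, and $\beta_i\ge|\nu_i|$ because $\Omega\succeq I$. For large $n$ this gives (i), together with $|\nu_i|\ge\beta_i/\poly$ for $i\ge2$.

The upper bounds in (ii) follow from~\eqref{eq:DFR} and the Cauchy--Schwarz inequality. The quantity $D_i$ is $\Omega_{y_{i-1}y_{i-1}}$ plus a term that does not depend on this coordinate. So $|D_i|<n^{-2}$ has probability at most $2n^{-2}$.

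For $i\ge3$, the quantity $R_i$ is affine in the parameter of the edge between $y_i$ and the vertex $x_m$ of $B_{a(i-1)}$. Its slope is $\nu_{i-1}$, which does not depend on that parameter. So $|R_i|<n^{-2}|\nu_{i-1}|$ has probability $O(n^{-2})$. The two remaining values, $R_1$ and $R_2=\Omega_{y_0y_2}$, are uniform on $(-h,h)$, and $\beta_0,\beta_1\le\poly$. A union bound gives (ii). Another union bound shows that (iv) fails with probability $O(\gamma+1/n)$.
\end{proof}

Fix $\gamma$ so that the event $\mathcal E$ of Lemma~\ref{lem:typical} has probability at least $1-\delta/2$ for large $n$.

\paragraph{Amplification Across Levels.}
Let $A_0=1$ and $A_i=\prod_{j\le i}|R_j/D_j|$. For a small constant $\eta>0$, put $t_*=\eta/(A_L\Gamma)$.

\begin{lemma}\label{lem:amplify}
There is $\eta=\eta(h,\gamma)>0$ such that the following hold for all large $n$ and all $\theta\in\mathcal E$. First, $t_*\le\poly2^{-m(L-1)}$. Second, for $|t|\le t_*$,
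\[
|D_i(t)/D_i-1|\le2^{-m/2}\quad(i\in[L]),\qquad
\Big|\frac{d}{dt}\Lambda_e(t)\Big|\ge\frac{\gamma^2\eta}{6t_*},\qquad
\theta(t)\in\Theta_h .
\]
\end{lemma}
\begin{proof}
Put $r_i=\beta_iA_it_*$. By (iii) we have $r_L\le K\eta\le1$. By (ii) we have $r_i/r_{i-1}\ge\beta_i/\poly$, and by (i) this ratio is at least $2^m$ for $i\ge2$. Hence $t_*=r_0\le\poly2^{-m(L-1)}$, and $r_i\le2^{-m}$ for $0\le i<L$.

We prove the bound on $D_i(t)$ by induction on $i$. If it holds for all smaller indices, then~\eqref{eq:mobius} gives $|d_{i-1}|\le2A_{i-1}t_*$. Therefore
\[
|F_id_{i-1}/D_i|\le\poly\, r_{i-1}\le2^{-m/2},
\]
which completes the induction. In particular $|d_i|\le2A_it_*$ for all $i$.

Differentiating~\eqref{eq:mobius} gives $d_i'=-R_iD_i\,d_{i-1}'/D_i(t)^2$, and so $|d_L'|\ge A_L/2$. Since $\Lambda_e(t)=\Lambda_e+d_Lw_{L,m}$, the bound on the derivative follows from (iii).

It remains to show that $\theta(t)$ stays in the box. For $i<L$ we have $\|\xi_i(t)-\xi_i\|\le2r_i\le2^{1-m}$. We also have $|t|\le2^{-m}$ and $|d_L|\le2\eta/\Gamma$, so that $\|d_Lc_L\|\le\poly4^{-m}$. Since $\Sigma\succeq n^{-2}I$, the coefficients of any form $f$ are at most $n\|f\|$ in absolute value. Thus, up to an error of $\poly2^{-m}$ in each coordinate, $\theta(t)-\theta$ is the change caused by subtracting $d_Lw_L$ from $\xi_L$.

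That subtraction affects only three kinds of coordinates.
\begin{itemize}
\item The coefficient of $x_q\to y_L$, for $x_q\in B_3$, changes by $d_Lw_{L,q}$.
\item The parameter of $v\leftrightarrow y_L$, for $v$ at stage $q$ of $B_3$, changes by $-d_L\ip{w_L}{\xi_v}$. Here $\ip{x_p}{\xi_v}$ is $O(1)$, and it is zero unless $p\in\{q,q+1\}$.
\item The variance $\Omega_{y_Ly_L}$ changes by $-2d_L\ip{w_L}{\xi_L}+d_L^2\|w_L\|^2$. Here $\ip{x_p}{\xi_L}$ and $\|x_p\|$ are $O(1)$.
\end{itemize}
By (iii), the first two changes are at most $K\eta4^{q-m}$ in absolute value, and the third is at most $K\eta$. Choose $\eta$ with $K\eta\le\gamma/2$ and apply (iv).
\end{proof}

\paragraph{The Lower Bound.}
The next lemma converts a family of such curves into an average-case bound. Both of our hard instances use it.

\begin{lemma}\label{lem:average}
Let $\Theta'\subseteq\Theta_h$ be open and of full measure. Let $\Psi$ be a diffeomorphism from $\Theta'$ onto its image, with Jacobian determinant $J$, and let $\mathbf u$ be a coordinate vector. Let $\mathcal E\subseteq\Theta'$ be measurable, let $\alpha>0$, and let $s\le n^{-2}/2$. Suppose that each $\theta\in\mathcal E$ admits a number $t_*>0$ and a curve $\theta(t)\in\Theta'$, for $|t|<t_*$, with $\Psi(\theta(t))=\Psi(\theta)+t\mathbf u$ and
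\[
|J(\theta(t))|\le2|J(\theta(t'))|,\qquad
|\Lambda_e(t)-\Lambda_e(t')|\ge\alpha\frac{|t-t'|}{t_*},\qquad
\|\Sigma(t)-\Sigma\|_F\le s
\]
for all $t,t'$. Then every estimator that uses $N$ samples satisfies
\[
\Pr\big[|\widehat\Lambda_e-\Lambda_e|\le\varepsilon\big]\le\Pr[\theta\notin\mathcal E]+4\varepsilon/\alpha+n^2s\sqrt N .
\]
\end{lemma}
\begin{proof}
Fix one curve. The eigenvalues $\mu_j$ of $\Sigma^{-1/2}(\Sigma(t)-\Sigma)\Sigma^{-1/2}$ satisfy $\sum_j\mu_j^2\le n^4s^2\le1/4$. The Kullback--Leibler divergence for one sample is $\frac12\sum_j(\mu_j-\log(1+\mu_j))\le n^4s^2/2$. By Pinsker's inequality, drawing the $N$ samples from $\theta$ instead of $\theta(t)$ changes any probability by at most $n^2s\sqrt N/2$.

The density of $\Psi(\theta)$ is proportional to $1/|J|$. Condition on the line parallel to $\mathbf u$ that contains $\Psi(\theta)$. The curve corresponds to an open interval on this line, on which the conditional density varies by a factor of at most $2$. Any fixed number is within $\varepsilon$ of $\Lambda_e(t)$ on at most an $\varepsilon/\alpha$ fraction of this interval. Conditionally on the interval, the probability of success is therefore at most
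\[
2\varepsilon/\alpha+n^2s\sqrt N/2 .
\]

On each line, any compact subset of $\Psi(\mathcal E)$ is covered by finitely many such intervals. In a minimal subcover, no point lies in three intervals. So the probability of lying in the compact set and succeeding is at most twice the last bound. By inner regularity, the same holds for the whole intersection of $\Psi(\mathcal E)$ with the line. Now average over the lines.
\end{proof}

Order the vertices as $W,y_0,\dots,y_L$. Let $\Psi(\theta)$ list the parameters inside $W$, the variance of $y_0$, and, for each $i\in[L]$, the covariances of $y_i$ with itself and with all earlier vertices. Let $\Theta'$ be the subset of $\Theta_h$ on which no $D_i$ is zero. It has full measure by the proof of Lemma~\ref{lem:typical}.

The map $\Psi$ is triangular in $i$. Fix $i\in[L]$ and all parameters among the vertices before $y_i$. Each earlier vertex $v$ is either a parent or a sibling of $y_i$, and
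\[
\ip{y_i}{\xi_v}=\sum_{u\in\pa(y_i)}\Lambda_{y_iu}C_{uv}+\Omega_{y_iv}.
\]
This is a linear map of the parameters of the edges between $y_i$ and the earlier vertices. Its determinant is $\pm\det C[\pa(y_i),\pa(y_i)]$. The passage from the numbers $\ip{y_i}{\xi_v}$ to the numbers $\ip{y_i}{X_v}$ is unitriangular. The variance of $y_i$ is $\Omega_{y_iy_i}$ plus a function of the other parameters.

The matrix $C[P_i,P_i]$ is invertible. Indeed, it is the direct sum of the bidiagonal matrix above and of $T[Q,Q]\,\Omega[Q,Q]$, where $Q=P_i\setminus B_{a(i)}$. By~\eqref{eq:orth}, its Schur complement in $C[\pa(y_i),\pa(y_i)]$ is $D_i$. So $\Psi$ is a diffeomorphism from $\Theta'$ onto its image, with
\[
|J|=\prod_{i=1}^L|D_i|\,\big|\det C[P_i,P_i]\big| .
\]
The determinants on the right depend only on the parameters inside $W$.

Let $\mathbf u$ be the direction of the variance of $y_0$. Lemmas~\ref{lem:curve} and~\ref{lem:amplify} verify the hypotheses of Lemma~\ref{lem:average} with $\alpha=\gamma^2\eta/6$ and $s=\poly2^{-m(L-1)}$. Take $\varepsilon=\alpha\delta/16$, and take $c=c(h)$ with $cnH\le m(L-1)/2$. The probability of success is then at most $\delta/2+\delta/4+o(1)$, which proves (b).

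For (c), the relative change in $\Sigma$ along the curve is at most $|t|$, because $y_0$ has variance at least $1$. The relative change in $\Lambda_e$ is at least its absolute change, because $|\Lambda_e|<1$. Hence $\kappa(\theta)\ge\alpha/t_*\ge2^{cnH}$ on $\mathcal E$ for large $n$. \qed

\begin{remark}
The construction rests on the asymmetry in~\eqref{eq:DFR}. The exponentially large form $w_i$ is correlated with the noise of $y_{i+1}$, so it enters the numerator $R_{i+1}$. It is orthogonal to the noise of $y_{i-1}$, so it does not enter the denominator $D_i$. Rotating through three blocks keeps this asymmetry at every level, and so each additional vertex $y_i$ contributes a factor $2^{\Omega(n)}$. The fourth block has bounded variances and serves only to make $\varepsilon$ a constant.
\end{remark}

\section{Upper Bounds:\\ The Exponent is Tight, and Spectrally Weak Effects are Stable}\label{sec:upper}

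We now analyze the standard recursive estimator for bow-free graphs~\citep{fdd,slg19}. It uses the estimated noise terms of the parents as instruments.

\begin{algorithm}[h]
\caption{Recursive Instrumental Variables}\label{alg:iv}
\begin{algorithmic}[1]
\State \textbf{Input:} a bow-free graph $G$ and a symmetric estimate $\widehat\Sigma$ of $\Sigma$
\State Set $\widehat\Lambda=0$
\For{each vertex $v$ in topological order}
\State Choose $(\widehat\Lambda_{vu})_{u\in\pa(v)}$ so that $\big[(I-\widehat\Lambda)\widehat\Sigma(I-\widehat\Lambda)^\top\big]_{vu}=0$ for all $u\in\pa(v)$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Notation.}
Put $E=\widehat\Sigma-\Sigma$, $\Delta=\Lambda-\widehat\Lambda$ and $\widehat C=\widehat\Sigma(I-\widehat\Lambda)^\top$. The step at $v$ is a linear system with matrix $\widehat C[\pa(v),\pa(v)]$. Both results of this section start from the following exact identity. All proofs are in Appendix~\ref{sec:upper_proof}.

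\begin{lemma}\label{lem:identity}
If $\widehat\Lambda$ solves the equations of Algorithm~\ref{alg:iv} at $v$, then for every $u\in\pa(v)$,
\[
\big[\Delta\widehat C\big]_{vu}=-\big[(I-\Lambda)E(I-\widehat\Lambda)^\top+C^\top\Delta^\top\big]_{vu}.
\]
\end{lemma}

\paragraph{Random Parameters.}
The first result shows that the exponent in Theorem~\ref{thm:lower} has the right order.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_1$ with the following property. Let $G$ be any bow-free graph with $n$ vertices and depth $H$. Under Assumption~\ref{assmp:random}, with probability at least $1-2^{-n}$ over $\theta$, Algorithm~\ref{alg:iv} is well defined and satisfies
\[
\max_e|\widehat\Lambda_e-\Lambda_e|\le2^{c_1nH}\|E\|_2
\]
for every $E$ for which the right side is at most $1$. For such $\theta$ and all $\varepsilon,\delta\in(0,1)$, it follows that $2^{O(nH)}/(\varepsilon^2\delta)$ samples give accuracy $\varepsilon$ with probability at least $1-\delta$.
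\end{theorem}

\begin{remark}
The main step is to show that each linear system in the algorithm loses a factor of only $2^{O(n)}$. Bounding its determinant and its cofactors separately would lose $n^{O(n)}$. We compare them with each other through permanents.
\end{remark}

\paragraph{Spectrally Weak Effects.}
In our hard instance each edge is weak, but sums of paths are not. If the parameters are small in operator norm, there is no amplification, whatever the degree and depth of the graph.

\begin{theorem}\label{thm:weak}
Let $(\Lambda,\Omega)$ and $(\Lambda',\Omega')$ be parameters on the same bow-free graph, with covariance matrices $\Sigma$ and $\Sigma'$. Suppose that $\Lambda$, $\Lambda'$, $\Omega-I$ and $\Omega'-I$ all have operator norm at most $1/9$. Then $\|\Lambda-\Lambda'\|_F\le3\|\Sigma-\Sigma'\|_F$.
\end{theorem}

\section{Conclusion}

Generic identifiability of a linear SEM does not imply that typical instances can be learned, even when the covariance matrix is well conditioned and every edge is weak. For independent uniform parameters of any fixed magnitude $h<1$, the hardest bow-free graphs on $n$ variables need $2^{\Theta(n^2)}$ samples. A polynomial guarantee must therefore restrict the graph further or control the combined strength of its edges. Our instances have vertices of linear degree, and we leave open the sample complexity of random parameters on graphs of bounded degree.

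\appendix

\section{A Hard Instance That Is Identifiable Everywhere}\label{sec:global}

The proof in Section~\ref{sec:lower} excludes the null set on which some $D_i$ is zero. A single block already gives an exponential bound on a graph that has no exceptional parameters.

\paragraph{The Graph.}
Take one block and one further vertex $y$, so that $n=m(k+2)+2$. Make every $x_q$ a parent of $y$, and make every other vertex of the block a sibling of $y$. The depth is $4$, and the target edge $e$ is $x_m\to y$. The entries of $T$ are again $O(1)$.

\paragraph{Verifying Identifiability.}
Each noise term in the block is uncorrelated with the parents of its vertex. So the coefficients inside the block are regression coefficients, and $\Sigma$ determines the forms $\xi_{x_q}$. The coefficients of $y$ then solve the bidiagonal system
\[
\sum_p\Lambda_{yx_p}\ip{x_p}{\xi_{x_q}}=\ip{y}{\xi_{x_q}}\qquad(q\in[m]),
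\]
whose diagonal entries $o_q$ are positive. Hence $\Sigma$ determines $\Lambda$, and therefore $\Omega$, at every parameter on this graph.

\paragraph{The Lower Bound.}
Let $\Psi(\theta)$ list the parameters inside the block and the row of $\Sigma$ indexed by $y$. As before, $\Psi$ is a diffeomorphism onto its image, now with $\Theta'=\Theta_h$ and $|J|=\prod_qo_q$. Let $\mathbf u$ be the direction of $\Sigma_{yx_1}$, and put $w=\sum_q(\Gamma_q/o_q)x_q$.

Adding $t$ to $\Sigma_{yx_1}$ adds $t$ to $\ip y{\xi_{x_1}}$ and fixes $\ip y{\xi_v}$ for every other $v$ in the block. By~\eqref{eq:solve}, the resulting curve is
\begin{gather*}
\Lambda_{yx_q}(t)=\Lambda_{yx_q}+t\Gamma_q/o_q,\qquad
\Omega_{yv}(t)=\Omega_{yv}-t\ip w{\xi_v}\quad(v\leftrightarrow y),\\
\Omega_{yy}(t)=\|\xi_y-tw\|^2-2t\Lambda_{yx_1}(t),
\end{gather*}
with the parameters inside the block unchanged. In particular $J$ is constant along it.

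Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:gain} holds, and that item (iv) of Lemma~\ref{lem:typical} holds for $y$ and this block. It has probability $1-O(\sqrt\gamma)-o(1)$. Put $t_*=\eta/|\Gamma_m|\le K4^{-m}$.

For $|t|<t_*$, the estimates at the end of the proof of Lemma~\ref{lem:amplify} apply. The edges between $y$ and stage $q$ move by at most $K\eta4^{q-m}$, and $\Omega_{yy}$ moves by at most $K\eta$. So the curve stays in $\Theta_h$ when $\eta$ is a small constant. Lemma~\ref{lem:average} now applies with $\alpha=\eta/3$ and $s=K4^{-m}$. Choose $\gamma$ small and $\varepsilon=\alpha\delta/16$. We obtain the following.

\begin{theorem}
Fix $h,\delta\in(0,1)$. There is $\varepsilon=\varepsilon(h,\delta)>0$ such that the following holds for all large $m$. The graph above is identifiable at every parameter, and $n^{-2}I\preceq\Sigma\preceq O(n^3)I$ on $\Theta_h$. Under Assumption~\ref{assmp:random}, every estimator that uses at most $4^m=2^{\Omega(n)}$ samples satisfies $\Pr[|\widehat\Lambda_e-\Lambda_e|\le\varepsilon]\le\delta$.
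\end{theorem}

\section{Analysis of Algorithm~\ref{alg:iv}}\label{sec:upper_proof}

All implied constants in this appendix are absolute.

\subsection{Proof of Lemma~\ref{lem:identity}}
Since $I-\widehat\Lambda=(I-\Lambda)+\Delta$ and $(I-\Lambda)\Sigma=C^\top$, we have
\[
(I-\widehat\Lambda)\widehat\Sigma(I-\widehat\Lambda)^\top
=\Delta\widehat C+(I-\Lambda)E(I-\widehat\Lambda)^\top+\Omega+C^\top\Delta^\top .
\]
At the entry $(v,u)$, the left side is zero by assumption, and $\Omega_{vu}=0$ because $G$ is bow-free. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We use two known inequalities.
\begin{itemize}
\item \emph{Gurvits}~\citep{gurvits}. Let $A$ be a nonnegative $n\times n$ matrix, and let $q$ be a doubly stochastic matrix supported on its positive entries. Then $\per A\ge\prod_{i,j}(A_{ij}/q_{ij})^{q_{ij}}(1-q_{ij})^{1-q_{ij}}$. Since $(1-x)^{1-x}\ge \exp(-x)$, this gives
\begin{equation}\label{eq:gurvits}
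\log\per A\ge\sum_{i,j}q_{ij}\log(A_{ij}/q_{ij})-n .
\end{equation}
\item \emph{Carbery and Wright}~\citep{cw}. Let $f$ be a nonzero polynomial of degree at most $4$ in a uniformly random point of a convex body. Then $\Pr[|f|\le s\,\expect|f|]=O(s^{1/4})$ for all $s>0$, uniformly in the dimension.
\end{itemize}
We write $A^{uv}$ for the matrix $A$ with row $u$ and column $v$ deleted. We view an entry $(i,j)$ as an arc from $j$ to $i$.

\begin{lemma}\label{lem:perm}
Let $A$ be an $n\times n$ matrix with entries in $[0,1]$ and unit diagonal. Then $\per A^{uv}\le\exp(4n)\per A$ for all $u,v$.
\end{lemma}
\begin{proof}
The claim is immediate if $u=v$ or $\per A^{uv}=0$. Otherwise, draw a term of $\per A^{uv}$ with probability proportional to its value. Let $p_{ij}$ be the probability that it uses the entry $(i,j)$. Subadditivity of entropy over the columns gives
\[
\log\per A^{uv}\le\sum_{i,j}p_{ij}\log(A_{ij}/p_{ij}).
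\]
The off-diagonal part of $p$ is a flow of value one from $u$ to $v$. By cancelling directed cycles, write it as $q+f$, where $q\ge0$ is a circulation and $f\ge0$ is a flow of value one with acyclic support. Each row sum of $q$ equals the corresponding column sum and is at most one. We can therefore fill in its diagonal to make $q$ doubly stochastic.

Order the vertices topologically for $f$, and let $\ell_{ij}\ge1$ be the length of an arc of $f$ in this order. Each cut between consecutive positions carries flow at most one, so $\sum f_{ij}\ell_{ij}\le n$. Each vertex has at most one outgoing arc of each length. Using $x\log(1/x)\le x\ell+\exp(-\ell)$, we get
\[
\sum f_{ij}\log(1/f_{ij})\le n+n\sum_{\ell\ge1}\exp(-\ell)\le2n .
\]

For $i\ne j$ we have
\[
p_{ij}\log(A_{ij}/p_{ij})\le q_{ij}\log(A_{ij}/q_{ij})+f_{ij}\log(1/f_{ij}).
\]
The diagonal terms for $p$ sum to at most $n$, and those for $q$ are nonnegative. Hence $\log\per A^{uv}\le\sum_{i,j}q_{ij}\log(A_{ij}/q_{ij})+3n$. Now apply~\eqref{eq:gurvits}.
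\end{proof}

\begin{lemma}\label{lem:inverse}
Let $G$ be bow-free and let $P$ be a nonempty set of vertices. Under Assumption~\ref{assmp:random}, we have $\|C[P,P]^{-1}\|_2\le2^{O(n)}$ with probability at least $1-4^{-n}$.
\end{lemma}
\begin{proof}
Put $s_j=1+h\deg(j)$. Let $M$ be the matrix whose $j$th column is that of $\Omega/s_j$ if $j\in P$, and that of $I-\Lambda$ otherwise. The $j$th column of $TM$ is that of $C/s_j$ if $j\in P$, and that of $I$ otherwise. So $TM$ is block triangular, and
\[
\|C[P,P]^{-1}\|_2\le\|(TM)^{-1}\|_2\le n\|M^{-1}\|_2 .
\]
Define $A_{jj}=1$, and $A_{ij}=\expect M_{ij}^2\le1$ for $i\ne j$.

\emph{Grouping the terms.}
A term of $\det M$ or of $\det M^{uu}$ is a union of disjoint cycles, including loops. For $u\ne v$, a term of $\det M^{uv}$ also contains a path from $u$ to $v$. The \emph{skeleton} of a term is the set of unordered pairs used by its path and by its cycles of length at least three.

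Each pair of vertices carries at most one parameter. Moreover, $M_{ij}$ and $M_{ji}$ can both be nonzero only if $i\leftrightarrow j$ and $i,j\in P$. So the skeleton is exactly the set of edge parameters that occur to an odd power. Reversing a cycle, when this is possible, changes neither the value nor the sign of a term.

It follows that the terms with skeleton $F$ sum to $\pm n_Fm_FZ_F$. Here $n_F\in[1,2^n]$ counts the admissible orientations of $F$, and $m_F$ is the product of the entries along one of them. The factor $Z_F$ is the signed sum over the covers of the remaining vertices by loops and $2$-cycles. The variables $m_F$ and $Z_F$ are independent. Sums with different skeletons are orthogonal in $L^2$, because the edge parameters are independent and symmetric. With $A_F=\expect m_F^2$, the second moment of the determinant or minor is therefore
\[
\sum_Fn_F^2\,A_F\,\expect Z_F^2 .
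\]

\emph{Bounding $Z_F$.}
A vertex outside $P$ contributes only a loop of weight one to $Z_F$. Each column of $M$ indexed by $P$ has $\ell_1$ norm at most $2$. Thus $|Z_F|\le2^n$.

For $S\subseteq P$, let $z(S)$ be the expectation of the signed sum over the covers of $S$ by loops and $2$-cycles. It obeys the usual recursion for matchings~\citep{hl}: for $j\in S$,
\[
z(S)=\expect[M_{jj}]\,z(S\setminus\{j\})-\sum_{i\in S,\ i\leftrightarrow j}\frac{h^2}{3s_is_j}\,z(S\setminus\{i,j\}).
\]
Here $\expect M_{jj}\ge1$. The coefficients in the sum add up to at most $h/(3(1+h))\le1/6$. Induction on $|S|$ gives $z(S)\ge z(S\setminus\{j\})/2>0$. Hence $\expect Z_F^2\ge(\expect Z_F)^2\ge4^{-n}$.

\emph{Comparing the second moments.}
Group the terms of the permanents in the same way. Each column of $A$ indexed by $P$ has sum at most $2$. So $\per A\le4^n\sum_FA_F$, where $F$ ranges over the skeletons of $\det M$. Completing a skeleton by loops shows that $\per A^{uv}\ge\sum_Fn_FA_F$, where $F$ ranges over the skeletons of $\det M^{uv}$. We conclude that
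\[
\expect(\det M)^2\ge16^{-n}\per A,\qquad\expect(\det M^{uv})^2\le8^n\per A^{uv}.
\]
By Lemma~\ref{lem:perm}, it follows that $\expect(\det M^{uv})^2\le2^{O(n)}\,\expect(\det M)^2$.

\emph{The determinant is rarely small.}
Number the vertices. Let $\theta_j$ consist of $\Omega_{jj}$ and the parameters of the edges between $j$ and smaller vertices. These occur only in row $j$ and column $j$ of $M$, so $\det M$ has degree at most two in $\theta_j$.

Put $Y_j=\expect[(\det M)^2\mid\theta_1,\dots,\theta_j]$, and note that $Y_0>0$. Given $\theta_1,\dots,\theta_{j-1}$, the variable $Y_j$ is a nonnegative polynomial of degree at most four in $\theta_j$, with mean $Y_{j-1}$. By the Carbery--Wright inequality, it is positive almost surely and
\[
\expect\big[(Y_{j-1}/Y_j)^{1/8}\mid\theta_1,\dots,\theta_{j-1}\big]=O(1).
\]
Therefore $\expect(Y_0/Y_n)^{1/8}\le2^{O(n)}$.

By Markov's inequality, with probability at least $1-4^{-n}$ we have both
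\[
(\det M)^2\ge2^{-O(n)}Y_0\qquad\text{and}\qquad\sum_{u,v}(\det M^{uv})^2\le2^{O(n)}Y_0 .
\]
Cramer's rule completes the proof.
\end{proof}

We now prove the theorem. Apply Lemma~\ref{lem:inverse} to every nonempty set $P=\pa(v)$. Each entry of $T$ is a sum over at most $2^n$ paths, each of weight at most one in absolute value. So with probability at least $1-2^{-n}$, a single number $R=2^{O(n)}$ with $R\ge2n$ bounds $\|\Sigma\|_2$, $\|C\|_2$ and all the norms $\|C[P,P]^{-1}\|_2$.

Say that a vertex has level $\ell$ if the longest directed path ending at it has $\ell$ vertices. Let $\rho_\ell$ be $\|E\|_2$ plus the largest Euclidean norm of a row of $\Delta$ at level at most $\ell$. Then $\rho_1=\|E\|_2$.

Suppose that $R^3\rho_{\ell-1}\le1/2$. Let $v$ have level $\ell$, and put $P=\pa(v)$. We have $\widehat C-C=E(I-\widehat\Lambda)^\top+\Sigma\Delta^\top$, and the columns of this matrix indexed by $P$ involve only the rows of $\Delta$ indexed by $P$. Hence
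\[
\|\widehat C[P,P]-C[P,P]\|_2\le R^2\rho_{\ell-1}\le\frac1{2R}.
\]
So the step at $v$ is well defined, and $\|\widehat C[P,P]^{-1}\|_2\le2R$. The right side of Lemma~\ref{lem:identity}, viewed as a vector indexed by $P$, also has norm at most $R^2\rho_{\ell-1}$. Thus $\rho_\ell\le3R^3\rho_{\ell-1}$.

By induction, $\rho_H\le(3R^3)^H\|E\|_2$ whenever the right side is at most one. This proves the first claim. The empirical covariance matrix of $N$ samples satisfies $\expect\|E\|_F^2\le2(\operatorname{tr}\Sigma)^2/N$, so the sample bound follows from Markov's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:weak}}

The matrix $\widehat\Lambda=\Lambda'$ solves the equations of Algorithm~\ref{alg:iv} for $\widehat\Sigma=\Sigma'$, and then $\widehat C=(I-\Lambda')^{-1}\Omega'$. Since $C-I=T(\Omega-I+\Lambda)$, we have $\|C-I\|_2\le1/4$. In the same way, $\|\widehat C-I\|_2\le1/4$.

For an edge $u\to v$, acyclicity gives $\Delta_{uv}=0$. Lemma~\ref{lem:identity} therefore reads
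\[
\Delta_{vu}=-\big[(I-\Lambda)E(I-\Lambda')^\top+\Delta(\widehat C-I)+(C-I)^\top\Delta^\top\big]_{vu}.
\]
All other entries of $\Delta$ are zero. Taking Frobenius norms gives
\[
\|\Delta\|_F\le(10/9)^2\|E\|_F+\tfrac12\|\Delta\|_F ,
\]
and the claim follows. \qed

\end{document}
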